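# Efficient estimation of fixed effect functions in functional nonlinear mixed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the functional nonlinear mixed effects model with $n$ subjects observed at $M$ well-spread points of $[0,1]^d$. The random effects are Gaussian, nondegenerate and Hölder continuous, the errors are independent and Gaussian, the link is locally Lipschitz, and the model at each location is identifiable with nonsingular information. For $\alpha$-Hölder fixed effect functions we determine the minimax rate in the supremum norm. We show that a uniformly asymptotically equicontinuous root-$n$ estimator exists exactly when $M/(n^{d/(2\alpha)}\log n)\to\infty$. In this regime the existing estimator, which smooths pointwise maximum likelihood estimates, can be inefficient by an arbitrarily large factor. We correct it by a ridge regression, which never increases the limiting covariance. Suppose further that the noise-free visits of a subject determine its random coefficients and that some subjects have more visits than coefficients. Then the corrected estimator is asymptotically equivalent to the average of the unobserved coefficient curves. Under a density condition it attains the efficiency bound and the exact minimax constant, and this extends to designs in which the visits determine only a linear projection of the coefficients.

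**MSC2020 subject classifications:** 62G05, 62G08, 62G20, 62R10.

**Keywords and phrases:** Control variate, efficiency bound, functional random effect, minimax rate, simultaneous confidence band, weak convergence.

## 1. Introduction

Longitudinal imaging studies record a curve or an image at each of a few visits. The change between visits is often described by a nonlinear growth law whose coefficients depend on the subject and on the location. For such data, Kong et al. [10] proposed the model

$$
y_{i,j}(s_m)=f\{\phi_i(s_m),x_{i,j}\}+\varepsilon_{i,j}(s_m),\qquad \phi_i(s)=\beta(s)+b_i(s). \tag{1}
$$

Here $i=1,\dots,n$ indexes subjects, $j=1,\dots,n_i$ indexes visits, and $s_1,\dots,s_M$ are grid points in $\mathcal S=[0,1]^d$. The link $f$ is known, and $\beta:\mathcal S\to\mathbb R^p$ is the fixed effect function. The $b_i$ are independent copies of $G(0,\Sigma^b)$, the centered Gaussian process with covariance function $\Sigma^b$. The errors $\varepsilon_{i,j}(s_m)\sim N(0,\sigma^2(s_m))$ are independent. We take the designs $x_i=(n_i,x_{i,1},\dots,x_{i,n_i})$ to be independent and identically distributed, with $n_i\le n_0$. Designs, random effects and errors are mutually independent.

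The estimator of [10] maximizes the likelihood at each grid point and smooths the results, as in the two-step methods of [9, 8]. Their Theorem 3.1 treats $d=1$ and a twice differentiable $\beta$. Under a Donsker condition on the scores, it gives a root-$n$ bound on the grid and a Gaussian limit after subtraction of a bias term. It does not address optimality.

More is known when the response is additive. Weak convergence for functional linear models was obtained in [17, 19, 18]. Cai and Yuan [4] found the minimax $L^2$ rate for a mean function. Berger, Hermann and Holzmann [1] found the rate in the supremum norm and proved a central limit theorem. Chang and Hu [6] obtained rates of the same form for Fréchet means of manifold-valued curves under bounded support and strong convexity. These results do not cover random effects that enter through a nonlinear link. To our knowledge, no efficient estimator is available for model (1).

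The loss of efficiency has a simple cause. The likelihood at one location balances measurement error against variation between subjects. Smoothing then removes the measurement error, so the balance is wrong for the final estimator. We recover the loss by regression on statistics that estimate zero. Ridge regularization of a continuum of moment conditions is due to Carrasco and Florens [5], and kernel control variates appear in [11]. Related inversions of mixture models are used for panel data in [3, 2]. Our argument identifies the closed span of these statistics after the measurement error has been averaged out.

This paper makes three contributions, under the assumptions of Section 3. First, we obtain the minimax rate and the exact grid size needed for uniform root-$n$ asymptotic equicontinuity, with no Donsker condition and no upper bound on $M$. Second, we construct a rate-optimal estimator whose limiting covariance is never larger than that of smoothed maximum likelihood. Third, for links and designs satisfying Assumption 3.5 we identify this covariance, and under a density condition we prove that it is the efficiency bound.

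Section 2 gives the procedures, Section 3 the theorems, and Section 4 examples. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimation procedure

Let $F(\phi,x_i)=(f(\phi,x_{i,j}))_{j\le n_i}$, $v_{im}=((y_{i,j}(s_m))_{j\le n_i},x_i)$ and $\theta(s)=(\beta(s),\Sigma^b(s,s),\sigma^2(s))$. For $\theta=(\beta,\Sigma,\sigma^2)$ in a compact set $\Theta$, the density of the responses at one location is

$$
p_\theta(y\mid x)=\int \varphi_{\sigma^2\mathrm{Id}}\{y-F(\phi,x)\}\,\varphi_\Sigma(\phi-\beta)\,d\phi ,
$$

where $\varphi_\Sigma$ is the $N(0,\Sigma)$ density. For $v=(y,x)$ write $S_\theta(v)=\partial_\theta\log p_\theta(y\mid x)$. Distances in $\mathcal S$ are measured in the maximum norm. Put $\Delta=\sup_s\min_m|s-s_m|$, and let $\pi_m$ be the volume of the set of points nearest to $s_m$, with ties broken by index.

The procedure has three steps.

**Step 1: pointwise fitting and smoothing.** Let $\hat\theta_m$ be a measurable maximizer of $\sum_i\log p_\theta(v_{im})$ over $\Theta$. Let $w_m(s)$ be the local polynomial weights of degree $\ell=\lceil\alpha\rceil-1$, where $\alpha$ is the smoothness of $\beta$. We use the kernel $K(t)=\prod_k(1-t_k^2)_+$ and the bandwidth

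$$
h=\max\Big\{A_1\Delta,\ \Big(\frac{\log n}{nM}\Big)^{1/(2\alpha+d)},\ n^{-1/\alpha}\Big\}, \tag{2}
$$

where $A_1$ is a sufficiently large constant. Define $\tilde\beta(s)=\sum_m w_m(s)\hat\theta_m^\beta$, where the superscript selects the $\beta$-block. For $d=1$ and degree zero this is the kernel estimator of [10].

**Step 2: control variates.** Pad $v$ with zeros to $n_0$ visits and regard $(v,s)$ as a Euclidean vector $a$. Let $\mathbb H$ be the $L^2$ space of the standard normal law, and let $g(a)\in\mathbb H$ be the function $t\mapsto\cos(t^\top a)+\sin(t^\top a)$. Then $\langle g(a),g(a')\rangle=e^{-|a-a'|^2/2}$, so $g$ has norm one and is Lipschitz. With $\mu_{\theta,s}(x)=E_\theta\{g(v,s)\mid x\}$, put

$$
\hat S_{im}=S_{\hat\theta_m}(v_{im}),\qquad \hat g_{im}=g(v_{im},s_m)-\mu_{\hat\theta_m,s_m}(x_i),
$$

$$
\hat I_m=\frac1n\sum_i\hat S_{im}\hat S_{im}^\top+\frac1n\mathrm{Id},\qquad \hat D_m=\frac1n\sum_i\hat g_{im}\hat S_{im}^\top .
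$$

Let $\hat\psi_{im}=(\hat I_m^{-1}\hat S_{im})^\beta$ and $\hat z_{im}=\hat g_{im}-\hat D_m\hat I_m^{-1}\hat S_{im}$. For each subject form

$$
\hat\Psi_i(s)=\sum_m w_m(s)\hat\psi_{im},\qquad \hat Z_i=\sum_m\pi_m\hat z_{im}.
$$

**Step 3: correction.** Take $\lambda=1/\log n$. For each coordinate, let $\hat\eta(s)$ minimize $n^{-1}\sum_i\{\hat\Psi_i(s)-\langle\eta,\hat Z_i\rangle\}^2+\lambda|\eta|^2$ over $\eta\in\mathbb H$. Our estimator is

$$
\hat\beta(s)=\tilde\beta(s)-\Big\langle\hat\eta(s),\frac1n\sum_i\hat Z_i\Big\rangle. \tag{3}
$$

If $\mathbf K$ is the Gram matrix of the $\hat Z_i$, the subtracted term is $n^{-1}\mathbf 1^\top\mathbf K(\mathbf K+n\lambda\mathrm{Id})^{-1}(\hat\Psi_i(s))_{i\le n}$. One linear system therefore serves all locations and coordinates. The procedure neither inverts the link nor predicts the individual random effects.

### 2.2. Inference procedure

We use a multiplier bootstrap, as in [19, 10]. For independent standard normal $\tau_i$, let

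$$
G^\tau(s)=n^{-1/2}\sum_i\tau_i\{\hat\Psi_i(s)-\langle\hat\eta(s),\hat Z_i\rangle\}.
$$

Let $\hat C_l$ be the conditional $(1-\alpha_0)$-quantile of $\|G_l^\tau\|_\infty$ given the data. The simultaneous band for $\beta_l$ is

$$
\hat\beta_l(s)\pm n^{-1/2}\hat C_l,\qquad s\in\mathcal S. \tag{4}
$$

## 3. Asymptotic properties

The link, the law of $x$ and the constants below are fixed. Write $[\beta]_\alpha$ for the largest $(\alpha-\ell)$-Hölder constant of the partial derivatives of $\beta$ of order $\ell$. Write $\omega(X,u)=\sup_{|s-t|\le u}|X(s)-X(t)|$.

**Assumption 3.1.** There are a constant $A$ and a function $H(x)\ge1$ with moments of all orders such that $|F(0,x)|\le H(x)$ and
$$|F(\phi,x)-F(\phi',x)|\le H(x)e^{A(|\phi|+|\phi'|)}|\phi-\phi'|.$$

**Assumption 3.2.** The set $\Theta$ is compact and convex, and on it $\Sigma$ is positive definite and $\sigma^2>0$. Distinct points of $\Theta$ give distinct laws of $v$, and $I_\theta=E_\theta S_\theta S_\theta^\top$ is nonsingular.

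**Assumption 3.3.** Fix $\alpha>0$, $0<\gamma\le\min(\alpha,1/2)$, $B>0$ and a compact set $\Theta_0\subset\operatorname{int}\Theta$ with nonempty interior. The parameter $P=(\beta,\Sigma^b,\sigma^2)$ lies in the class $\mathcal P$ defined by the following conditions, for all $s,t$:
$$\theta(s)\in\Theta_0,\quad[\beta]_\alpha\le B,\quad E|b(s)-b(t)|^2\le B^2|s-t|^{2\gamma},\quad|\sigma^2(s)-\sigma^2(t)|\le B|s-t|^\gamma .$$

**Assumption 3.4.** The grid satisfies $\Delta^d\le A\log M/M$. Every cube in $\mathcal S$ of side $u\ge A\Delta$ contains between $Mu^d/A$ and $AMu^d$ grid points. Also $M$ exceeds a constant that ensures $A_1\Delta\le1$.

The last assumption is used only for efficiency.

**Assumption 3.5.** There are orthogonal projections $\Lambda=\Lambda(x)$ of $\mathbb R^p$, measurable in $x$, such that:

(a) $F(\phi,x)=F(\Lambda\phi,x)$, and $\Lambda\phi$ equals a measurable function of $(F(\phi,x),x)$ for almost every $(\phi,x)$;

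(b) $\Pr\{n_i>\operatorname{rank}\Lambda(x_i)\}>0$;

(c) no nonzero symmetric matrix $Q$ satisfies $\Lambda Q\Lambda=0$ almost surely.

**Remark 3.1.** Assumption 3.4 holds for regular grids. For grids drawn from a density bounded above and away from zero, it holds with probability tending to one, and our results apply conditionally on the grid. The exponent $\gamma$ may be arbitrarily small, so the random effects may be much rougher than $\beta$. Assumption 3.5 says that the noise-free visits at a location carry exactly the information in $\Lambda\phi$. It implies the identifiability and nonsingularity in Assumption 3.2; see Lemma A.6.

Let $(b,x)$ be a generic subject and $e$ an independent standard normal vector. Then $v(s)=(F(\phi(s),x)+\sigma(s)e,x)$ is distributed as an observation at $s$. Define

$$
\psi_\theta=(I_\theta^{-1}S_\theta)^\beta,\qquad D_{\theta,s}=E_\theta\{g(v,s)S_\theta^\top\},\qquad z_{\theta,s}=g(v,s)-\mu_{\theta,s}(x)-D_{\theta,s}I_\theta^{-1}S_\theta,
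$$

$$
\chi_s=E\{\psi_{\theta(s)}(v(s))\mid b,x\},\qquad\zeta_s=E\{z_{\theta(s),s}(v(s))\mid b,x\},\qquad Z=\int_{\mathcal S}\zeta_s\,ds .
$$

Let $\mathcal Z$ be the $L^2$ closure of $\{\langle\eta,Z\rangle:\eta\in\mathbb H\}$. Let $\chi_s^*$ be the coordinatewise residual of $\chi_s$ after projection on $\mathcal Z$. The covariance functions of $\chi$ and $\chi^*$ are denoted by $\Gamma$ and $\Gamma^*$. We write $\Gamma^*\preceq\Gamma$ if $\Gamma-\Gamma^*$ is a covariance function. Finally, put

$$
r_{n,M}=n^{-1/2}+\Delta^\alpha+\Big(\frac{\log n}{nM}\Big)^{\alpha/(2\alpha+d)},
$$

and consider the condition

$$
M/(n^{d/(2\alpha)}\log n)\to\infty. \tag{5}
$$

**Theorem 3.1.** *Suppose Assumptions 3.1–3.4 hold.*

*(i) There are $c,C>0$ such that, for all large $n$ and all $M$,*
$$
c\,r_{n,M}\le\inf_T\sup_{\mathcal P}E\|T-\beta\|_\infty\le\sup_{\mathcal P}E\|\hat\beta-\beta\|_\infty\le C\,r_{n,M},
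$$
*where the infimum is over all estimators.*

*(ii) Under (5), for every $P\in\mathcal P$ and in $C(\mathcal S,\mathbb R^p)$,*
$$
\sqrt n(\tilde\beta-\beta)\Rightarrow G(0,\Gamma),\qquad\sqrt n(\hat\beta-\beta)\Rightarrow G(0,\Gamma^*),\qquad\Sigma^b\preceq\Gamma^*\preceq\Gamma .
$$

*(iii) Condition (5) is necessary and sufficient for the existence of estimators $T_n$ such that*
$$
\sup_{\mathcal P}\Pr[\omega\{\sqrt n(T_n-\beta),u_n\}>\epsilon]\to0\quad\text{for all }\epsilon>0\text{ and }u_n\to0 .
$$

**Remark 3.2.** On regular grids, $r_{n,M}$ is the rate of [1], so the nonlinear link does not change the rate. The central limit theorem in [1] is stated for grids that are larger than in (5) by a power of $\log n$.

The bound on the unsmoothed estimates in Theorem 3.1(i) of [10] depends on their Donsker condition, which independent errors can violate. For example, take $f(\phi,x)=\phi$ and two visits. The error of the pointwise estimate then contains independent $N(0,\sigma^2/(2n))$ terms, whose maximum has order $(\log M/n)^{1/2}$. Under (5), smoothing gives a root-$n$ bound on all of $\mathcal S$, with no bias term.

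We next describe the efficiency bound. Under Assumption 3.5, $E\Lambda$ is invertible, because $(E\Lambda)u=0$ implies $\Lambda uu^\top\Lambda=0$ almost surely. Put $\xi_s=(E\Lambda)^{-1}\Lambda b(s)$. Let $\mathcal L$ be the closed linear span in $L^2$ of the variables $k(x)^\top\Lambda b(t)$, with $t\in\mathcal S$ and $k$ bounded and measurable. With $\delta_\rho(t)=E(\rho\,\xi_t)$, define the closed subspace

$$
\mathcal T=\{\rho\in\mathcal L:\ E\{\rho\,\Lambda b(t)\mid x\}=\Lambda\delta_\rho(t)\text{ for all }t\}.
$$

Its elements are the scores for shifts of $\beta$ when the curves $\Lambda\phi_i(\cdot)$ are observed everywhere without error. Let $\chi_s^\circ$ be the projection of $\xi_s$ on $\mathcal T$, and let $\Gamma^\circ$ be its covariance function. It depends only on $\Sigma^b$ and the law of $\Lambda$. If $\Lambda=\mathrm{Id}$, then $\chi^\circ=b$ and $\Gamma^\circ=\Sigma^b$.

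Let $\mathcal P(\Sigma^b)$ be the subclass of $\mathcal P$ with a given $\Sigma^b$. Call $P$ *interior* if $[\beta]_\alpha<B$ and $\theta(s)\in\operatorname{int}\Theta_0$ for all $s$.

**Theorem 3.2.** *Suppose Assumptions 3.1–3.5 and (5) hold, and let $G^\circ\sim G(0,\Gamma^\circ)$.*

*(i) We have $\Gamma^*=\Gamma^\circ$. Along every sequence in $\mathcal P(\Sigma^b)$, $\sqrt n(\hat\beta-\beta)\Rightarrow G^\circ$ and $\sqrt n\,E\|\hat\beta-\beta\|_\infty\to E\|G^\circ\|_\infty$.*

*(ii) If $\Lambda=\mathrm{Id}$ almost surely, then*
$$
\sup_{\mathcal P}E\Big\|\hat\beta-\frac1n\sum_{i=1}^n\phi_i\Big\|_\infty=o(n^{-1/2}).
$$

*(iii) Suppose that $P\in\mathcal P(\Sigma^b)$ is interior and that $\mathcal T_\alpha=\{\rho\in\mathcal T:[\delta_\rho]_\alpha<\infty\}$ is dense in $\mathcal T$. Then*
$$
\lim_{n\to\infty}\sqrt n\,\inf_T\sup_{\mathcal P(\Sigma^b)}E\|T-\beta\|_\infty=E\|G^\circ\|_\infty ,
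$$
*and $\hat\beta$ attains this limit. Moreover, suppose $\sqrt n(T_n-\beta_n)$ has the same tight limit law along all sequences $\beta_n=\beta+n^{-1/2}\delta_\rho$ with $\rho\in\mathcal T_\alpha$. Then this is the law of $G^\circ$ plus an independent process.*

**Remark 3.3.** The process $\sqrt n(n^{-1}\sum_i\phi_i-\beta)$ has exactly the law $G(0,\Sigma^b)$. By Theorem 3.1(iii), no estimator has property (ii) when (5) fails.

The density condition in (iii) holds if $b$ is $\lceil\alpha\rceil$ times continuously differentiable in mean square, since then $\mathcal T_\alpha=\mathcal T$. When $\Lambda=\mathrm{Id}$, it asks that $\alpha$-Hölder functions be dense in the reproducing kernel Hilbert space of $\Sigma^b$. This also holds for rough processes such as the Ornstein–Uhlenbeck process.

**Theorem 3.3.** *Suppose Assumptions 3.1–3.4 and (5) hold. For every $P\in\mathcal P$, the conditional law of $G^\tau$ given the data converges weakly in probability to $G(0,\Gamma^*)$. The band (4) has asymptotic simultaneous coverage $1-\alpha_0$.*

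**Remark 3.4.** We do not claim efficiency when Assumption 3.5 fails; we then prove only that $\Gamma^*\preceq\Gamma$. The bandwidth uses $\alpha$. The matrix $\Sigma^b(s,s)$ must be nonsingular, which excludes coordinates without a random effect, such as those in the data analysis of [10].

## 4. Examples

### 4.1. Links satisfying the assumptions

Let $f(\phi,x)=f_0(x^\top\phi)$, where $f_0$ is strictly monotone with a polynomially bounded derivative. Suppose that, given $n_i$, the covariates have a joint density and moments of all orders, and that $\Pr(n_i>p)>0$. Assumptions 3.1 and 3.5 then hold, with $\Lambda(x_i)$ the projection on the span of $x_{i,1},\dots,x_{i,n_i}$. Subjects with fewer than $p$ visits are allowed. This covers simulation models 1 and 3 of [10], where $p=2$, $n_i=5$ and $\Lambda=\mathrm{Id}$.

Their model 2 has $f_0(t)=5\sin^3t$, which is not monotone. Here two visits leave countably many candidates $\phi'$ for $\phi$. For $\phi'\ne\phi$, the function $x\mapsto\sin(x^\top\phi')-\sin(x^\top\phi)$ is analytic and nonzero, so a third visit almost surely excludes $\phi'$. Hence Assumption 3.5 again holds with $\Lambda=\mathrm{Id}$.

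### 4.2. The gain over smoothed maximum likelihood

Suppose that Assumption 3.5 holds with $\Lambda=\mathrm{Id}$ and that $f$ is bounded, as in models 2 and 3 of [10]. By Lemma A.1(a), $\chi_s$ is a bounded function of $b(s)$ for each fixed $x$. Identity (11) below then gives, at every location and for every coordinate,

$$
\Gamma_{ll}(s,s)-\Gamma^*_{ll}(s,s)=E\{\chi_{s,l}-b_l(s)\}^2>0 .
$$

The ratio of the two variances has no universal bound. Take $p=1$, $f(\phi,x)=x\phi$, two visits with the same covariate $x>0$, $\sigma^2\equiv2$ and $\Sigma^b(s,s)\equiv1$. With $\kappa=x^2/(1+x^2)$, a direct calculation gives $\chi_s=\kappa b(s)/E\kappa$. Thus $\Gamma=\Gamma^*E\kappa^2/(E\kappa)^2$. If $x=1$ with probability $\epsilon$ and $x=\epsilon$ otherwise, this factor is asymptotic to $1/\epsilon$ as $\epsilon\to0$.

## Appendix

Constants depend only on the link, the law of $x$ and the constants in the assumptions. We write $\mathbb P_n$ for the average over subjects and $\mathbb G_n=\sqrt n(\mathbb P_n-E)$. Regressions and projections act on one coordinate at a time.

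We write $X=O_*(a)$ if $\|X\|_q\le C_qa$ for every $q<\infty$, uniformly in $n$, $M$, $P\in\mathcal P$ and all free indices. These orders multiply under products and are preserved by convex combinations. If $X=O_*(n^{-1/2})$, then $1(|X|>c)=O_*(n^{-k})$ for all $c,k>0$.

We use three standard inequalities.

**(F1)** (Rosenthal; see [12].) For independent centered Hilbert-valued $X_j$ and $q\ge2$,
$$E\Big|\sum X_j\Big|^q\le C_q\Big\{\Big(\sum E|X_j|^2\Big)^{q/2}+\sum E|X_j|^q\Big\}.$$
Hence $\|\sum X_j\|_q\le C_q(\sum\|X_j\|_q^2)^{1/2}$. By Minkowski's inequality, the latter bound also holds for variables that are conditionally independent and conditionally centered.

**(F2)** (Kolmogorov; [13], Theorem I.2.1.) If $X$ has continuous paths on $\mathcal S$ and $X(s)-X(t)=O_*(a|s-t|^\kappa)$, then $\omega(X,u)=O_*(au^{\kappa/2})$.

**(F3)** ([7], Lemma 8.) For independent centered vectors $X_i\in\mathbb R^N$ with $N\ge2$,
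$$E\max_j\Big|\sum_iX_{ij}\Big|\le C\Big\{\Big(\log N\max_j\sum_iEX_{ij}^2\Big)^{1/2}+\log N\,\big\|\max_{i,j}|X_{ij}|\big\|_2\Big\}.$$

### A.1. Proofs of supporting lemmas

Assumptions 3.1–3.4 are in force in Lemmas A.1–A.5.

**Lemma A.1.** *(a) Each partial derivative of $\log p_\theta(y\mid x)$ in $(\theta,y)$ is bounded on $\Theta$ by $C\{H(x)+|y|\}^C$.*

*(b) The derivatives of $\mu_{\theta,s}(x)$ in $\theta$ are bounded, and $D_{\theta,s}=E\,\partial_\theta\mu_{\theta,s}(x)$. The functions $I_\theta$, $D_{\theta,s}$ and $\mu_{\theta,s}(x)$ are Lipschitz in $(\theta,s)$.*

*(c) The processes $\chi$ and $\zeta$ are centered, continuous and $O_*(1)$, and their increments are $O_*(|s-t|^\gamma)$.*

*Proof.* Put $R=H(x)+|y|$ and $T=|\phi|^2+|y-F(\phi,x)|^2$. The integrand defining $p_\theta$ is at most $Ce^{-cT}$. Restricting the integral to $|\phi|\le1$ gives $p_\theta\ge e^{-CR^2}$. Therefore $\Pr_\theta(T>t\mid v)\le Ce^{CR^2-ct/2}$, and $E_\theta(T^k\mid v)\le C_kR^{2k}$.

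Each derivative of the integrand equals the integrand times a polynomial in $(\phi,y-F)$ with bounded coefficients. So each ratio $\partial p_\theta/p_\theta$ is the conditional mean of such a polynomial. Derivatives of $\log p_\theta$ are polynomials in these ratios, which proves (a).

The same representation shows that $\int|\partial_\theta^kp_\theta|\,dy\le C_k$. Together with the properties of $g$, this gives the claims on $\mu$ and $D$. Since $R=O_*(1)$, part (a) shows that $I_\theta$ has a bounded derivative.

For (c), boundedness of $\beta$ and $[\beta]_\alpha\le B$ make $\beta$ Hölder of order $\min(\alpha,1)$. Hence $\theta(\cdot)$ is $\gamma$-Hölder. Gaussian moment bounds and Assumption 3.1 give $v(s)-v(t)=O_*(|s-t|^\gamma)$. The increment bounds follow from (a), (b), the mean value theorem and Jensen's inequality. Continuity follows from that of $b$ by dominated convergence, and $E\psi=Ez=0$. □

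Below, a subscript $m$ denotes evaluation at $(\theta(s_m),s_m)$, and a subscript $im$ denotes further evaluation at $v_{im}$.

**Lemma A.2.** *We have $\hat\theta_m-\theta_m-I_m^{-1}\mathbb P_nS_m=O_*(n^{-1})$. Moreover, $\hat\psi_{im}-\psi_{im}$ and $\hat z_{im}-z_{im}$ are $O_*(n^{-1/2})$, and $\mathbb P_n(\hat z_m-z_m)=O_*(n^{-1})$.*

*Proof.* Let $\mathbb M_n(\theta)=n^{-1}\sum_i\log p_\theta(v_{im})$ and $\mathbb M=E\mathbb M_n$. Then $\mathbb M(\theta_m)-\mathbb M(\theta)\ge c|\theta-\theta_m|^2$ on $\Theta$. Near $\theta_m$ this follows from Taylor's formula and nonsingularity. Elsewhere it follows from identifiability and compactness.

For $q>\dim\Theta$, Morrey's inequality states that $\sup_\Theta|u|^q\le C\int_\Theta(|u|^q+|\nabla u|^q)$. With (F1) and Lemma A.1, it gives $\sup_\Theta|\nabla(\mathbb M_n-\mathbb M)|=O_*(n^{-1/2})$. Since

$$
c|\hat\theta_m-\theta_m|^2\le(\mathbb M_n-\mathbb M)(\hat\theta_m)-(\mathbb M_n-\mathbb M)(\theta_m),
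$$

we obtain $\hat\theta_m-\theta_m=O_*(n^{-1/2})$.

Thus $\hat\theta_m$ is interior outside an event of probability $O(n^{-k})$ for every $k$. It follows that $\mathbb P_n\hat S_m=O_*(n^{-1})$. Also $\nabla^2\mathbb M_n(\theta_m)+I_m=O_*(n^{-1/2})$ and $\sup_\Theta|\nabla^3\mathbb M_n|=O_*(1)$. Expanding $\nabla\mathbb M_n$ at $\theta_m$ proves the first claim.

By the mean value theorem, $\hat S_{im}$ and $\hat g_{im}$ differ from their values at $\theta_m$ by $O_*(n^{-1/2})$. By (F1), $\hat I_m-I_m$ and $\hat D_m-D_m$ have the same order. The norm of $\hat I_m^{-1}$ never exceeds $n$, and it is bounded outside an event of probability $O(n^{-k})$. Hence $\hat I_m^{-1}=O_*(1)$ and $\hat I_m^{-1}-I_m^{-1}=O_*(n^{-1/2})$. This proves the second claim.

Finally, $\mathbb P_n\hat z_m=\mathbb P_n\hat g_m+O_*(n^{-1})$. Expanding $\mu$ gives

$$
\mathbb P_n\hat g_m=\mathbb P_n(g_m-\mu_m)-D_m(\hat\theta_m-\theta_m)+O_*(n^{-1})=\mathbb P_nz_m+O_*(n^{-1}).\qquad\square
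$$

Write $(WX)(s)=\sum_mw_m(s)X_m$, with $X_m=X(s_m)$ when $X$ is a function. Put

$$
\nu_n=\{\log n/(Mh^d)\}^{1/2},\qquad\epsilon_n=h^{\gamma/2}+n^{-1/4}.
$$

**Lemma A.3.** *(a) We have $\|W\beta-\beta\|_\infty\le Ch^\alpha$ and $\|WX-X\|_\infty\le C\omega(X,h)$.*

*(b) If $X_m=O_*(a)$, then $\|WX\|_\infty=O_*(ah^{-\epsilon})$ for every $\epsilon>0$.*

*(c) Let the arrays $(X_{im})_m$ be independent over $i$, with $X_{im}=O_*(1)$. Suppose that, given some $\sigma$-field, the entries of each array are independent and centered. Then $E\|n^{-1/2}\sum_iWX_i\|_\infty\le C\nu_n$.*

*Proof.* Let $u(t)$ be the vector of monomials of degree at most $\ell$, with first entry one, and let $t_m=(s_m-s)/h$. Then

$$
w_m(s)=\frac{K(t_m)}{Mh^d}\,e_1^\top\mathbf B(s)^{-1}u(t_m),\qquad\mathbf B(s)=\frac1{Mh^d}\sum_mK(t_m)u(t_m)u(t_m)^\top .
$$

Some cube of side $h/2$ with a vertex at $s$ lies in $\mathcal S$, and $K\ge(3/4)^d$ there. By equivalence of norms, a polynomial in $t$ with a unit coefficient vector has modulus at least $c$ on a subcube of side $c'h$. If $c'A_1\ge A$, this subcube contains at least $M(c'h)^d/A$ grid points. Hence $\mathbf B(s)\succeq c\,\mathrm{Id}$.

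At most $CMh^d$ weights are nonzero at each $s$, all with $|s_m-s|\le h$. Since $K$ is Lipschitz,

$$
|w_m(s)|\le\frac C{Mh^d},\qquad|w_m(s)-w_m(t)|\le\frac{C|s-t|}{Mh^{d+1}} .
$$

The weights reproduce polynomials of degree $\ell$, so (a) follows.

For (b), cover $\mathcal S$ by $Ch^{-d}$ cubes of side $h$. On each cube, $|WX|$ is at most $C(Mh^d)^{-1}$ times a sum of $CMh^d$ terms $|X_m|$. This bound is $O_*(a)$. The maximum over the cubes has $L^q$ norm at most $C_qah^{-d/q}$, and we take $q$ large.

For (c), let $a=(Mh^d)^{-1/2}$ and $Y=n^{-1/2}\sum_iWX_i$. By (F1), $(WX_i)(s)=O_*(a)$ and $Y(s)-Y(t)=O_*(a|s-t|/h)$. By (F2), $\omega(Y,h^2)=O_*(a)$. An $h^2$-net of $\mathcal S$ has $N\le n^C$ points. On this net, $n^{-1/2}\max_{i,s}|(WX_i)(s)|$ has $L^2$ norm at most $C_qn^{-1/2}(nN)^{1/q}a$. For large $q$ this is at most $Cn^{-1/4}a$. Now apply (F3). □

Define $\Omega=E(Z\otimes Z)$, $V(s)=E(Z\chi_s)$, $\eta_\lambda(s)=(\Omega+\lambda)^{-1}V(s)$ and $\chi_s^\lambda=\chi_s-\langle\eta_\lambda(s),Z\rangle$.

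**Lemma A.4.** *For each $P$ and $s$, $\chi_s^\lambda\to\chi_s^*$ in $L^2$ as $\lambda\downarrow0$. For $\lambda=1/\log n$, let $Y$ be $\mathbb G_n\chi$, $\mathbb G_n\chi^\lambda$ or $\mathbb G_n(\tau\chi^\lambda)$. Then $\|Y\|_\infty=O_*(1)$ and $\omega(Y,u)=O_*(u^{\gamma/2})$.*

*Proof.* Define $J:\mathbb H\to L^2$ by $J\eta=\langle\eta,Z\rangle$. Then $\Omega=J^*J$ and $\chi_s^\lambda=\lambda(JJ^*+\lambda)^{-1}\chi_s$. This operator is a contraction. By the spectral theorem, it converges strongly to the projection on $\ker J^*=\mathcal Z^\perp$.

The contraction property gives $\|\chi_s^\lambda-\chi_t^\lambda\|_2\le C|s-t|^\gamma$. The definition of $\eta_\lambda$ gives $\|\chi_s^\lambda-\chi_t^\lambda\|_q\le C_q\lambda^{-1}|s-t|^\gamma$. For $q\ge4$, (F1) therefore yields

$$
\|Y(s)-Y(t)\|_q\le C_q(1+n^{1/q-1/2}\lambda^{-1})|s-t|^\gamma\le C_q|s-t|^\gamma .
$$

In the same way $Y(0)=O_*(1)$. Apply (F2). □

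The next lemma starts from the decomposition into bias, noise and subject terms used in [1].

**Lemma A.5.** *Uniformly over $\mathcal P$,*

$$
E\|\sqrt n(\tilde\beta-W\beta)-\mathbb G_n\chi\|_\infty\le C(\nu_n+\epsilon_n), \tag{6}
$$

$$
E\|\sqrt n(\hat\beta-W\beta)-\mathbb G_n\chi^\lambda\|_\infty\le C(\nu_n+\lambda^{-2}\epsilon_n). \tag{7}
$$

*Proof.* We apply Lemma A.3(b) with $\epsilon=\min(\gamma/2,\alpha/4)$, so that $h^{-\epsilon}\le n^{1/4}$. By Lemma A.2, uniformly in $s$,

$$
\sqrt n(\tilde\beta-W\beta)=W\mathbb G_n\chi+n^{-1/2}\sum_iW(\psi_{im}-\chi_{i,s_m})_m+O_*(n^{-1/4}).
$$

Given $(b_i,x_i)$, the differences $\psi_{im}-\chi_{i,s_m}$ are independent and centered. Lemmas A.3 and A.4 now give (6).

Let $Z_i^M=\sum_m\pi_mz_{im}$ and $\epsilon_n'=h^\gamma+n^{-1/2}$. Since $\sum_m\pi_m^2\le(2\Delta)^d$, (F1) and Lemma A.1(c) give

$$
Z_i^M-Z_i=\sum_m\pi_m(z_{im}-\zeta_{i,s_m})+\Big(\sum_m\pi_m\zeta_{i,s_m}-Z_i\Big)=O_*(\Delta^{d/2}+\Delta^\gamma)=O_*(h^\gamma).
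$$

These differences are centered and independent over $i$. Combining this with Lemma A.2, we obtain

$$
\hat Z_i-Z_i=O_*(\epsilon_n'),\qquad\sqrt n\,\mathbb P_n\hat Z-\mathbb G_nZ=O_*(\epsilon_n'). \tag{8}
$$

We have $\hat\eta(s)=(\hat\Omega+\lambda)^{-1}\hat V(s)$, where $\hat\Omega=\mathbb P_n(\hat Z\otimes\hat Z)$ and $\hat V=W(\mathbb P_n\hat Z\hat\psi_m)_m$. By (8) and (F1), $\hat\Omega-\Omega=O_*(\epsilon_n')$ in the Hilbert–Schmidt norm.

Since $Z$ is a function of $(b,x)$, we have $E(Z\psi_m)=V(s_m)$. Hence $\mathbb P_n\hat Z\hat\psi_m-V(s_m)=O_*(\epsilon_n')$. The function $V$ is $\gamma$-Hölder, so Lemma A.3 gives $\|\hat V-V\|_\infty=O_*(\epsilon_n)$. The identity

$$
\hat\eta-\eta_\lambda=(\hat\Omega+\lambda)^{-1}\{\hat V-V+(\Omega-\hat\Omega)\eta_\lambda\}
$$

and the bound $\|\eta_\lambda\|_\infty\le C/\lambda$ imply

$$
\|\hat\eta-\eta_\lambda\|_\infty=O_*(\lambda^{-2}\epsilon_n). \tag{9}
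$$

By (8) and (9), $\sqrt n\langle\hat\eta,\mathbb P_n\hat Z\rangle=\langle\eta_\lambda,\mathbb G_nZ\rangle+O_*(\lambda^{-2}\epsilon_n)$ uniformly in $s$. Together with (6), this proves (7). □

The proof of (6) uses no polynomial reproduction beyond constants. So (6) also holds for the degree-zero weights of [10], with the kernel $K$ and any bandwidth between $\max(A_1\Delta,n^{-1/\alpha})$ and one.

**Lemma A.6.** *Suppose Assumptions 3.1 and 3.5 hold. Fix $\theta=(\beta,\Sigma,\sigma^2)$ with $\Sigma\succ0$ and $\sigma^2>0$, and let $\phi=\beta+b$ with $b\sim N(0,\Sigma)$. Let $\rho$ be square integrable, with $(\rho,b,x)$ independent of the standardized error $e$. If $E(\rho\mid v)=a^\top S_\theta(v)$ for a direction $a=(a_\beta,a_\Sigma,a_\sigma)$, then*

$$
a_\sigma=0,\qquad E(\rho\Lambda b\mid x)=\Lambda a_\beta,\qquad E(\rho\Lambda bb^\top\Lambda\mid x)=\Lambda a_\Sigma\Lambda .
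$$

*Moreover, $\theta$ is identifiable and $I_\theta$ is nonsingular.*

*Proof.* Let $U=F(\phi,x)$, and let $m_x$ be its conditional law, with characteristic function $\hat m_x$. When the number of visits exceeds $\operatorname{rank}\Lambda$, the law $m_x$ is carried by a locally Lipschitz image of a space of lower dimension. It is then singular. By Assumption 3.5(b), this happens with positive probability.

Let $q_a$ be the derivative of $\log\varphi_\Sigma(\phi-\beta)$ in direction $a$. Differentiating $E_\theta(e^{\mathrm it^\top y}\mid x)=e^{-\sigma^2|t|^2/2}\hat m_x(t)$ gives

$$
E(a^\top S_\theta\,e^{\mathrm it^\top y}\mid x)=e^{-\sigma^2|t|^2/2}\big\{E(q_ae^{\mathrm it^\top U}\mid x)-\tfrac12a_\sigma|t|^2\hat m_x(t)\big\}.
$$

By hypothesis, the left side also equals $e^{-\sigma^2|t|^2/2}E(\rho e^{\mathrm it^\top U}\mid x)$. Thus, for almost every $x$ and all $t$,

$$
\tfrac12a_\sigma|t|^2\hat m_x(t)=E\{(q_a-\rho)e^{\mathrm it^\top U}\mid x\}. \tag{10}
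$$

Suppose $a_\sigma\ne0$. Then $(1+|t|^2)\hat m_x(t)$ is the Fourier transform of a finite signed measure. The function $(1+|t|^2)^{-1}$ is the characteristic function of a density, namely an exponential scale mixture of normals. So $m_x$ is absolutely continuous for almost every $x$, a contradiction.

Hence $a_\sigma=0$, and (10) gives $E(\rho-q_a\mid U,x)=0$. By Assumption 3.5(a), $\Lambda b$ is a function of $(U,x)$. The two moment identities follow from $E(q_ab)=a_\beta$ and $E(q_abb^\top)=a_\Sigma$.

Taking $\rho=0$ and using Assumption 3.5(c) shows that $a^\top S_\theta=0$ forces $a=0$. So $I_\theta$ is nonsingular.

Finally, suppose that $\theta$ and $\theta'$ give the same law, with $\sigma'\ge\sigma$. If $\sigma'>\sigma$, then $m_x$ is a Gaussian convolution of $m_x'$, which contradicts singularity. So $\sigma'=\sigma$ and $m_x=m_x'$. Then $\Lambda\phi$ has the same conditional law under both parameters, and Assumption 3.5(c) gives $\theta=\theta'$. □

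### A.2. Proof of Theorem 3.1

*Upper bound in (i).* By (7) and Lemmas A.3 and A.4,

$$
E\|\hat\beta-\beta\|_\infty\le C\{h^\alpha+n^{-1/2}(1+\nu_n+\lambda^{-2}\epsilon_n)\}.
$$

By (2), $h^\alpha\le Cr_{n,M}$ and $n^{-1/2}\nu_n\le\{\log n/(nM)\}^{\alpha/(2\alpha+d)}$. If $h\le n^{-1/(4\alpha)}$, then $\lambda^{-2}\epsilon_n\le C$. Otherwise $n^{-1/2}\lambda^{-2}\epsilon_n\le Cn^{-1/4}\le Ch^\alpha$. The upper bound follows.

*Lower bound in (i).* Take an interior $P$ for which $\beta$, $\sigma^2$ and the paths of $b$ are constant in $s$. We perturb only $\beta$ and bound the three terms of $r_{n,M}$ separately.

First, shift $\beta$ by $cn^{-1/2}e_1$. Even if the $\phi_i$ are revealed, the Kullback–Leibler divergence is at most $Cc^2$. Le Cam's two-point bound gives the term $n^{-1/2}$.

Next, let $\vartheta$ be smooth and supported in $(-1/2,1/2)^d$, with $0\le\vartheta\le\vartheta(0)=1$. For $u\le1$ put $\delta_{t,u}(s)=cu^\alpha\vartheta\{(s-t)/u\}e_1$. For small $c$, the function $\beta+\delta_{t,u}$ stays in the class. If $u=\Delta$ and $t$ is at distance $\Delta$ from the grid, the law of the data does not change. This gives the term $\Delta^\alpha$.

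For the third term, place such bumps in $N=\lfloor1/u\rfloor^d$ disjoint cubes of side $u$. After revealing $(b_i,x_i)$, Assumption 3.1 bounds the divergence for a shift $\delta$ by $Cn\sum_m|\delta(s_m)|^2$. Each grid point meets at most one bump. Hence the average divergence from the unperturbed law is at most $Cc^2nMu^{2\alpha+d}$.

We use the following case of Theorem 2.5 in [15]. Suppose $N\ge2$, the $N+1$ hypotheses are $2\epsilon$-separated in a semi-distance, and the average divergence is at most $(\log N)/16$. Then every estimator errs by at least $\epsilon$ with probability at least $1/4$ under one of the hypotheses.

Take $u=\{\log n/(nM)\}^{1/(2\alpha+d)}$. For large $n$, $\log N$ is at least a constant multiple of $\log n$. So the divergence condition holds for small $c$. The separation in the supremum norm is $cu^\alpha$, which gives the third term.

*Proof of (ii).* Under (5), Assumption 3.4 gives $\Delta=o(n^{-1/(2\alpha)})$. Consequently $\sqrt nh^\alpha\to0$, $\nu_n\to0$ and $\lambda^{-2}\epsilon_n\to0$. By Lemma A.5, it suffices to find the limits of $\mathbb G_n\chi$ and $\mathbb G_n\chi^\lambda$. Both are tight by Lemma A.4. Their finite-dimensional distributions converge by the central limit theorem and the $L^2$ convergence $\chi_s^\lambda\to\chi_s^*$.

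The difference $\Gamma-\Gamma^*$ is the covariance function of the projection of $\chi$ on $\mathcal Z$. For the other inequality, note that the $\beta$-block of the score at $s$ is $S^\beta=\Sigma^b(s,s)^{-1}E\{b(s)\mid v(s)\}$. Gaussian regression of $b(t)$ on $b(s)$ gives $E\{b(t)\mid v(s)\}=\Sigma^b(t,s)S^\beta$. By construction, $E(\psi S^\top)=(\mathrm{Id},0,0)$ and $E(zS^\top)=0$. Therefore

$$
E\{\chi_sb(t)^\top\}=\Sigma^b(s,t),\qquad E\{\zeta_sb(t)^\top\}=0. \tag{11}
$$

It follows that $\Gamma^*-\Sigma^b$ is the covariance function of $\chi^*-b$.

*Proof of (iii).* Under (5), Lemmas A.4 and A.5 give

$$
\sup_{\mathcal P}E\,\omega\{\sqrt n(\hat\beta-\beta),u_n\}\le Cu_n^{\gamma/2}+o(1).
$$

This proves sufficiency.

If (5) fails, then $M\le K_0n^{d/(2\alpha)}\log n$ along a subsequence, for some $K_0$. Use the bumps above with $u=n^{-1/(2\alpha)}$. Their average divergence is at most $Cc^2K_0\log n$, which is below $(\log N)/16$ for small $c$.

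The hypotheses are $c$-separated in the semi-distance $\sqrt n\,\omega(\beta-\beta',u)$. To see this, compare the center of a cube with a point on its boundary. Hence, along the subsequence, every estimator satisfies

$$
\sup_{\mathcal P}\Pr[\omega\{\sqrt n(T_n-\beta),u\}\ge c/2]\ge1/4 .\qquad\square
$$

### A.3. Proof of Theorem 3.2

We first prove that $\chi^*=\chi^\circ$. It suffices to show that $\mathcal T\perp\mathcal Z$ and that $\chi_s-\chi_s^\circ\in\mathcal Z$.

Convergence in $L^2$ implies conditional $L^2$ convergence for almost every $x$ along a subsequence. Therefore, given $x$, every element of $\mathcal L$ is centered and jointly Gaussian with $b$.

*Step 1: $\mathcal T\perp\mathcal Z$.* Let $\rho\in\mathcal T$ and fix $s$. Given $x$, the variable $\rho-\delta_\rho(s)^\top\Sigma^b(s,s)^{-1}b(s)$ is uncorrelated with $\Lambda b(s)$, and hence independent of it. Since $v(s)$ is a function of $(\Lambda b(s),x,e)$, we get $E\{\rho\mid v(s)\}=\delta_\rho(s)^\top S^\beta$. Thus $E(\rho\zeta_s)=0$ for every $s$, and $E(\rho Z)=0$.

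*Step 2: $\chi_s-\chi_s^\circ\in\mathcal Z$.* Let $\rho$ be a square integrable function of $(b,x)$ that is orthogonal to $\mathcal Z$. Put

$$
a(s)=I_{\theta(s)}^{-1}E\{\rho S_{\theta(s)}(v(s))\},\qquad\varrho_s=\rho-E(\rho\mid x)-a(s)^\top S_{\theta(s)}(v(s)).
$$

The $\beta$-block of $a(s)$ is $a_\beta(s)=E(\rho\chi_s)$. By the definition of $z$,

$$
0=E(\rho Z)=\int_{\mathcal S}E\{\varrho_s\,g(v(s),s)\}\,ds\quad\text{in }\mathbb H .
$$

The right side is a continuous function of the frequency, so it vanishes everywhere. Separating its even and odd parts gives

$$
\int_{\mathcal S}e^{\mathrm it_2^\top s}E\{\varrho_se^{\mathrm it_1^\top v(s)}\}\,ds=0\quad\text{for all }t_1,t_2 .
$$

The expectation is continuous in $s$, so it vanishes for all $s$ and $t_1$. Hence $E\{\varrho_s\mid v(s)\}=0$ for every $s$. Applying Lemma A.6 to $\rho-E(\rho\mid x)$ yields

$$
E\{\rho\Lambda b(s)\mid x\}=\Lambda a_\beta(s)\quad\text{for every }s. \tag{12}
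$$

Let $\rho_1$ be the projection of $\rho$ on $\mathcal L$. Since $k(x)^\top\Lambda b(s)\in\mathcal L$ for every bounded $k$, identity (12) also holds for $\rho_1$. Taking expectations gives $\delta_{\rho_1}=a_\beta$, so $\rho_1\in\mathcal T$. Therefore

$$
E(\rho\chi_s^\circ)=E(\rho_1\chi_s^\circ)=E(\rho_1\xi_s)=a_\beta(s)=E(\rho\chi_s).
$$

Thus $\chi_s-\chi_s^\circ$ is orthogonal to $\mathcal Z^\perp$, and so it lies in $\mathcal Z$. We conclude that $\chi^*=\chi^\circ$ and $\Gamma^*=\Gamma^\circ$.

*Step 3: uniformity.* For one coordinate define

$$
Q_\lambda(P,s)=\inf_{\eta\in\mathbb H}\{E(\chi_s-\langle\eta,Z\rangle)^2+\lambda|\eta|^2\}-\Gamma^\circ(s,s).
$$

The infimum is attained at $\eta_\lambda(s)$. By Steps 1 and 2, $E(\chi_s^\lambda-\chi_s^\circ)^2\le Q_\lambda(P,s)$, and $Q_\lambda(P,s)\downarrow0$ as $\lambda\downarrow0$.

By the Arzelà–Ascoli theorem, $\mathcal P$ and $\mathcal P(\Sigma^b)$ are compact in the uniform topology. For fixed $\eta$, the quantity $E(\chi_s-\langle\eta,Z\rangle)^2$ is continuous in $(P,s)$. Indeed, it is a sum of integrals over locations of expectations involving $x$ and a Gaussian pair $(\phi(t),\phi(t'))$. The integrands are continuous in the parameters and in this pair, and they are bounded by $CH(x)^Ce^{C(|\phi(t)|+|\phi(t')|)}$. The mean and covariance of the pair depend continuously on $P$.

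The term $\Gamma^\circ(s,s)$ is continuous on $\mathcal P(\Sigma^b)\times\mathcal S$, where it does not depend on $P$. So $Q_\lambda$ is upper semicontinuous there, and Dini's theorem gives

$$
\sup_{P,s}E(\chi_s^\lambda-\chi_s^\circ)^2\to0. \tag{13}
$$

When $\Lambda=\mathrm{Id}$, we have $\Gamma^\circ=\Sigma^b$, and the same argument gives (13) over all of $\mathcal P$.

*Proof of (i) and (ii).* On $\mathcal P(\Sigma^b)$ the variables $\chi_s^\circ$ do not depend on $P$. Hence (13) gives convergence of the finite-dimensional distributions of $\mathbb G_n\chi^\lambda$ along every sequence in this class. Lemma A.4 gives tightness and uniform integrability. Part (i) follows from (7) and $\sqrt nh^\alpha\to0$.

For (ii), (13) shows that $\mathbb G_n(\chi^\lambda-b)$ tends to zero in $L^2$ at each point, uniformly over $\mathcal P$. Its modulus of continuity is $O_*(u^{\gamma/2})$. Using a finite $u$-net and then letting $u\downarrow0$, we get $\sup_{\mathcal P}E\|\mathbb G_n(\chi^\lambda-b)\|_\infty\to0$. Now apply (7).

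*Proof of (iii).* The data are a function of the variables $(\Lambda(x_i)\phi_i(\cdot),x_i,\varepsilon_i)$. It therefore suffices to prove the lower bounds when these variables are observed.

For $\rho\in\mathcal T_\alpha$, the function $\beta+n^{-1/2}\delta_\rho$ stays in the class for large $n$. Given $x$, exponential tilting by $n^{-1/2}\rho$ preserves the covariance of $\Lambda b$ and shifts its mean by $n^{-1/2}\Lambda\delta_\rho$. The log-likelihood ratio of this alternative is therefore

$$
n^{-1/2}\sum_i\rho_i-\frac1{2n}\sum_iE(\rho_i^2\mid x_i)=\mathbb G_n\rho-\tfrac12E\rho^2+o_p(1).
$$

So the experiments are locally asymptotically normal, indexed by $\mathcal T_\alpha$ with the $L^2$ inner product.

We apply Theorems 3.11.2 and 3.11.5 of [16]. In such experiments, suppose the local parameter has a continuous linear derivative, and a tight centered Gaussian element $G$ has as its covariances the inner products of the representers of that derivative. Then every regular limit law is that of $G$ plus an independent element. Moreover, the local asymptotic minimax risk in the supremum norm is at least $E\|G\|_\infty$.

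Here the derivative is $\rho\mapsto\delta_\rho$. Its evaluation at $s$ is $E(\rho\chi_s^\circ)$. By the density condition, $\chi_s^\circ$ lies in the closure of $\mathcal T_\alpha$, so it is the representer. Hence $G=G^\circ$, which is tight by (i). Part (i) also gives the matching upper bound. □

### A.4. Proof of Theorem 3.3

Suppose that $X_1,\dots,X_n$ are $O_*(a)$ and independent of the multipliers. Conditioning on them shows that $n^{-1/2}\sum_i\tau_iX_i=O_*(a)$. Apply this to $\hat\psi_{im}-\psi_{im}$ and to $\hat Z_i-Z_i$, using Lemma A.2 and (8). Apply Lemma A.3(c) to $\tau_i(\psi_{im}-\chi_{i,s_m})$. Together with (9), Lemma A.3(a)–(b) and (F2), this gives

$$
E\|G^\tau-\mathbb G_n(\tau\chi^\lambda)\|_\infty\le C(\nu_n+\lambda^{-2}\epsilon_n)\to0 .
$$

Given the data and the random effects, $\mathbb G_n(\tau\chi^\lambda)$ is Gaussian with covariance function $\mathbb P_n\chi_s^\lambda\chi_t^{\lambda\top}$. This converges in probability to $\Gamma^*(s,t)$, by the $L^2$ convergence in Lemma A.4 and the law of large numbers. The same lemma bounds the expected modulus of continuity by $Cu^{\gamma/2}$.

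Approximation on a finite net now shows that the bounded Lipschitz distance between the conditional law of $G^\tau$ and $G(0,\Gamma^*)$ tends to zero in probability. This conditional law depends only on the data.

Finally, $\Gamma^*_{ll}(s,s)\ge\Sigma^b_{ll}(s,s)>0$. The supremum norm of a nondegenerate continuous centered Gaussian process has a continuous distribution function [14]. The coverage statement follows from Theorem 3.1(ii). □
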